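# The Limits of Timing and Platooning Cuts in Vehicle Platoon Scheduling: Tight Integrality Gaps and Branch-and-Cut Lower Bounds

Claude

*Autonomous unpublished manuscript*

**Abstract.** The scheduling step of the route-then-schedule approach of Luo and Larson chooses departure times for $n$ vehicles, which follow fixed routes without stopping, in order to maximize the fuel saved by platooning. Its mixed-integer formulation is strengthened with valid inequalities for two polytopes, one for timing and one for platoon composition. We determine, up to absolute constant factors, the worst-case integrality gap that remains when *every* valid inequality of both polytopes is added. The gap is $\Theta(n)$ for arbitrary routes. It is $\Theta(n^{1/2})$ if any two routes intersect in at most one contiguous piece, and $\Theta(n^{1/3})$ if the network is also planar. It is $\Theta(\log n/\log\log n)$ if travel times are differences of a node potential. On oriented trees, and even on one highway, it is $\Theta(\min\{\lambda,\log n/\log\log n\})$, where $\lambda$ is the maximum platoon size. The first four lower bounds persist in every branch-and-cut tree that uses these inequalities, branches on the binary variables, and has at most $2^{n/4}$ leaves.

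***Keywords:*** vehicle platooning; valid inequalities; integrality gap; branch and cut

## 1 Introduction

Vehicles that drive closely behind one another use less fuel, but they can do so only if they reach a common road at the same time. Planning such meetings is difficult. Routing for platoons is NP-hard even on planar networks (Larsson et al. 2015). Algorithms have been developed for combining pairwise plans (van de Hoef et al. 2018) and for two trucks with deadlines (Xu et al. 2022). For large fleets, Luo and Larson (2020) alternate between a route-design problem and a scheduling problem, a decomposition developed further by Zhao and Leus (2022).

In the experiments of Luo and Larson, scheduling is the bottleneck. They divide its constraints into a timing part and a vehicle-counting part and derive valid inequalities for the convex hull of each part. These inequalities improve the root bound by 0.66% and 3.51% on average, respectively. Nevertheless, gaps above 20% remain after one hour on several 200-vehicle instances. We ask how much could be gained by finding further inequalities for the same two polytopes.

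The work of Luo (2022) is the closest to ours. It introduces relative time windows on tree networks and replaces the big-$M$ formulation by a time-bucket formulation, which performs better in experiments. It also gives approximation algorithms for trees under regularity conditions. We use its relative time windows. We know of no earlier worst-case analysis of the bound obtained from the two polytopes.

Our analysis draws on several existing techniques. The intersection of two convex hulls is the bound of Lagrangian decomposition (Guignard and Kim 1987). Splitting a forest into two star forests is a standard device (Nguyen et al. 2008). Our planar upper bound adapts Székely's (1997) crossing-number proof of the incidence theorem of Szemerédi and Trotter (1983). That theorem does not apply directly, because routes can overlap along many edges and so differ from pseudolines (Bodwin et al. 2024). Our planar example starts from the point–line configuration of Elekes (2002); such configurations were used as systems of shortest paths by Coppersmith and Elkin (2006). The bound on tree size is an adversary argument in the style of Pudlák and Impagliazzo (2000).

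### 1.1 Description of the Scheduling Problem and Its Cuts

Each vehicle has a given route and a window of departure times, and it cannot stop once it has left. Vehicles that enter an edge simultaneously may form platoons of at most $\lambda$ vehicles on that edge. The objective is the total fuel *saved*, and all gaps in this paper refer to this objective. A *timing cut* is any inequality valid for the convex hull of the timing part. A *platooning cut* is any inequality valid for the convex hull of the vehicle-counting part.

### 1.2 Contributions and Organization of the Paper

We give matching upper and lower bounds on the gap left by all timing and platooning cuts, for five classes of instances (Theorem 1). The lower bounds cover the inequalities of Luo and Larson and any that may later be found for either polytope. In four of the classes, exponentially many branchings on the binary variables do not change the order of the gap (Theorem 2).

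We also separate the roles of the two families. Platooning cuts never improve the bound by more than a factor of two (Proposition 1). Timing cuts reduce the worst-case gap for unique shortest paths in planar two-way networks from $\Theta(n)$ to $\Theta(n^{1/3})$, and no further.

Section 2 states the formulation and the classes of instances. Section 3 presents the results, and Section 4 concludes. Proofs are given in Sections A–C.

## 2 Problem Formulation and Relaxations

### 2.1 A Formal Problem Description

The vehicles are labeled $\mathcal V=\{1,\dots,n\}$. Table 1 lists the remaining notation. Throughout, $0\le\sigma^l\le\sigma^f<1$, $\sigma:=\sigma^l+\sigma^f>0$, and $\lambda\ge2$ is an integer.

**Table 1.** Notation for the scheduling problem.

| Symbol | Definition |
|---|---|
| $\mathcal R_v$ | route of vehicle $v$, a simple directed path |
| $\mathcal V_e$ | vehicles that use the directed edge $e$ |
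| $C_e,\ T_e$ | positive fuel cost and travel time of $e$ |
| $d_{v,e}$ | travel time along $\mathcal R_v$ to the start of $e$ |
| $W_v$ | nonempty compact interval of feasible departure times of $v$ |
| $W_{v,e}$ | $W_v+d_{v,e}$, the times at which $v$ can enter $e$ |
| $\sigma^l,\ \sigma^f$ | saving rates of a leader and of a follower |
| $t_v$ | departure time of $v$ |
| $f_{u,v,e}$ | 1 if $u$ follows $v$ on $e$ (for $u>v$ in $\mathcal V_e$), 0 otherwise |
| $\ell_{v,e}$ | 1 if $v$ leads a platoon on $e$, 0 otherwise |

After the intermediate arrival times are eliminated, the scheduling problem of Luo and Larson is

$$
\begin{aligned}
\text{maximize}\quad & F=\sum_e C_e\Big(\sigma^l\sum_{v}\ell_{v,e}+\sigma^f\sum_{u>v}f_{u,v,e}\Big)\\
\text{subject to}\quad & t_v\in W_v, &&\text{(SP.1)}\\
&|t_u+d_{u,e}-t_v-d_{v,e}|\le M_{u,v,e}(1-f_{u,v,e}), &&\text{(SP.2)}\\
&\textstyle\sum_{w<v}f_{v,w,e}\le1-\ell_{v,e}, &&\text{(SP.3)}\\
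&\ell_{v,e}\le\textstyle\sum_{u>v}f_{u,v,e}\le(\lambda-1)\ell_{v,e}, &&\text{(SP.4)}
\end{aligned}
$$

with $f$ and $\ell$ binary. Here $M_{u,v,e}$ is the largest value of the left side of (SP.2) under (SP.1). Preprocessing fixes $f_{u,v,e}=0$ when $W_{u,e}\cap W_{v,e}=\emptyset$. We write $z^*$ for the optimal value and assume $z^*>0$.

A *schedule* is a vector $t$ satisfying (SP.1). Two vehicles *meet* on $e$ if they enter it simultaneously.

### 2.2 The Two Polytopes

Let $P_1$ be the convex hull of the points $(t,f)$ with $f$ binary that satisfy (SP.1)–(SP.2). Let $P_2$ be the convex hull of the binary points $(f,\ell)$ that satisfy (SP.3)–(SP.4). The disjunctive cuts of Luo and Larson (their Theorem 3) are valid for $P_1$, and their star-partition inequalities (their Theorem 4) are valid for $P_2$.

Let $z_0$ be the value of the linear relaxation. Let $z_1$, $z_2$, and $z_{12}$ be its values after adding all valid inequalities of $P_1$, of $P_2$, and of both, respectively. By (SP.4), every point of the linear relaxation satisfies

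$$F\le\sigma\sum_eC_e\sum_{u>v}f_{u,v,e}.\tag{1}$$

Changing an entry of $f$ from 1 to 0 preserves (SP.2), which gives the following description of $P_1$.

**Observation 1.** A point $(t,f)$ lies in $P_1$ if and only if there is a finitely supported random schedule with mean $t$ such that $0\le f_{u,v,e}\le\Pr[u\text{ and }v\text{ meet on }e]$ for all $u,v,e$.

### 2.3 Classes of Instances

**Definition 1.** An instance is

- *consistent* if any two routes, viewed as undirected paths, are disjoint or intersect in one path (possibly a single node);
- *planar* if the union of the routes is a planar graph;
- *graded* if there are node potentials $\pi$ with $T_{(i,j)}=\pi_j-\pi_i$ on every route edge;
- a *tree instance* if the route edges form an orientation of a forest.

Unique shortest paths in a two-way network with symmetric lengths are consistent. Tree instances are consistent, planar, and graded.

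In a graded instance, the *relative time* of $v$ is $t_v$ minus the potential of its origin. It ranges over an interval $I_v$, the *relative window*. Two vehicles meet on a common edge exactly when their relative times are equal.

## 3 Strength of the Valid Inequalities

### 3.1 Platooning Cuts

The following proposition is proven in Section A.

**Proposition 1.** (a) Every instance satisfies $z_0\le2z_2$ and $z_1\le2z_{12}$.

(b) Every consistent or graded instance satisfies $z_0\le nz^*$. On a directed path, $z_2/z^*$ can be arbitrarily close to $n-1$.

**Remark 1.** Theorem 4(a) of Luo and Larson (2020) states that, without a size limit, the possible vectors $f$ on one edge have a convex hull described by the bounds $0\le f\le1$ and the inequalities $f_{u,v}+\sum_{w<v}f_{v,w}\le1$ and $\sum_{w<n}f_{n,w}\le1$. These inequalities are valid, but the description is incomplete. For $n=5$, set
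$$f_{2,1}=f_{3,2}=f_{4,3}=f_{5,4}=f_{5,2}=\tfrac12$$
and all other entries to zero. This point satisfies the system. However, no two cyclically consecutive variables in the list can both equal 1, so their sum is at most 2 on the convex hull. Our results use $P_2$ itself and do not depend on that description.

### 3.2 The Integrality Gap with All Cuts

Fix $\lambda$, $\sigma^l$, and $\sigma^f$. For a class of instances, let $\Gamma(n)$ be the supremum of $z_{12}/z^*$ over its instances with at most $n$ vehicles. The upper bounds below are proven in Section B and the lower bounds in Section C.

**Theorem 1.** *For $n\ge16$ the following hold, with constants independent of $\lambda$, $\sigma^l$, and $\sigma^f$.*

*(a) For arbitrary instances, $\Gamma(n)=\Theta(n)$.*

*(b) For consistent instances, $\Gamma(n)=\Theta(n^{1/2})$.*

*(c) For consistent planar instances, $\Gamma(n)=\Theta(n^{1/3})$. The lower bound holds for unique shortest paths in a planar two-way network in which fuel cost and travel time both equal length.*

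*(d) For graded instances, $\Gamma(n)=\Theta(\log n/\log\log n)$.*

*(e) For tree instances, $\Gamma(n)=\Theta(\min\{\lambda,\log n/\log\log n\})$. The lower bound holds on a directed path.*

*All five upper bounds also hold for $z_1/z^*$.*

We explain where the gap comes from. Suppose that $q$ vehicles all meet on an edge with probability $1/q$ and otherwise travel separately. Then $P_1$ permits $f=1/q$ on every pair. The polytope $P_2$ reads the same vector as an average of large matchings, so it credits the edge with about $q/2$ followers. The true expected number of followers is less than one.

The upper bounds rest on a trade-off. This overestimate is large only where many vehicles can meet, and there the structure of the routes forces some partners to share long stretches. In the planar case the trade-off is governed by an incidence bound for overlapping routes with time windows (Lemma 6).

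### 3.3 Branch and Cut

We consider trees in which each internal node branches on one variable $f_{u,v,e}$ or $\ell_{v,e}$. At each node, the relaxation may contain any inequalities valid for the face of $P_1$, or of $P_2$, defined by the variables fixed at that node. Both results below are proven in Section C.

**Theorem 2.** *Each of the classes (a)–(d) of Theorem 1 contains instances with arbitrarily large $n$ on which every such tree with at most $2^{n/4}$ leaves has a leaf whose relaxation has value $\Omega(\Gamma(n))\,z^*$.*

The planar example can also arise inside the route-then-schedule method.

**Proposition 2.** One can add $2n$ vehicles to the $n$-vehicle example for Theorem 1(c), without changing $z^*$ or $z_{12}$, so that its routes form the unique optimal route assignment of the first route-design problem of Luo and Larson.

## 4 Concluding Remarks

Further study of $P_1$ and $P_2$ separately cannot yield a bounded worst-case gap, even for shortest paths in planar networks. Inequalities that couple the two parts are needed. One such coupling suffices in principle. If the constraints $\sum_{w<v}f_{v,w,e}\le1$ are imposed *before* taking the convex hull that defines $P_1$, then (1) and the proof of Lemma 1 give a gap of at most 2 on every instance. This modified polytope is a natural target for new cuts.

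Our upper bounds concern the full polytope $P_1$ and do not provide an efficient separation method. Our lower bounds are worst-case statements and do not predict the gaps on randomly generated trips.

## References

Bodwin G, Deng C, Gao J, Hoppenworth G, Upadhyay J, Wang C (2024) The discrepancy of shortest paths. arXiv:2401.15781.

Coppersmith D, Elkin M (2006) Sparse sourcewise and pairwise distance preservers. *SIAM J. Discrete Math.* 20:463–501.

Elekes G (2002) Sums versus products in number theory, algebra and Erdős geometry. *Paul Erdős and His Mathematics II*, 241–290.

Guignard M, Kim S (1987) Lagrangean decomposition: A model yielding stronger Lagrangean bounds. *Math. Programming* 39:215–228.

Larsson E, Sennton G, Larson J (2015) The vehicle platooning problem: Computational complexity and heuristics. *Transportation Res. Part C* 60:258–277.

Luo F (2022) Coordinated vehicle platooning with fixed routes: Efficient time discretization, strengthened formulation and approximation algorithms. arXiv:2205.11043.

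Luo F, Larson J (2020) A repeated route-then-schedule approach to coordinated vehicle platooning: Algorithms, valid inequalities and computation. arXiv:2004.13758. Theorem numbers refer to the arXiv version.

Nguyen CT, Shen J, Hou M, Sheng L, Miller W, Zhang L (2008) Approximating the spanning star forest problem and its application to genomic sequence alignment. *SIAM J. Comput.* 38:946–962.

Pach J, Tóth G (2000) Which crossing number is it anyway? *J. Combin. Theory Ser. B* 80:225–246.

Pudlák P, Impagliazzo R (2000) A lower bound for DLL algorithms for $k$-SAT. *Proc. SODA*, 128–136.

Székely LA (1997) Crossing numbers and hard Erdős problems in discrete geometry. *Combin. Probab. Comput.* 6:353–358.

Szemerédi E, Trotter WT (1983) Extremal problems in discrete geometry. *Combinatorica* 3:381–392.

van de Hoef S, Johansson KH, Dimarogonas DV (2018) Fuel-efficient en route formation of truck platoons. *IEEE Trans. Intelligent Transportation Systems* 19:102–112.

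Xu W, Cui T, Chen M (2022) Optimizing two-truck platooning with deadlines. arXiv:2210.01889.

Zhao B, Leus R (2022) An improved decomposition-based heuristic for truck platooning. arXiv:2210.05562.

## A Supplement of Section 3.1

*Proof of Proposition 1.* (a) Take a point $(t,f,\ell)$ of the linear relaxation and fix an edge $e$. View $f_{u,v,e}$ as the weight of an arc $u\to v$, and let $y_v=\sum_{u>v}f_{u,v,e}\le\lambda-1$. Bounds on out-degrees and in-degrees form a totally unimodular system. Hence $f$ is the mean of a random arc set in which every $v$ has out-degree at most 1 and in-degree $\lfloor y_v\rfloor$ or $\lceil y_v\rceil$. In particular, $v$ has an incoming arc with probability $\min\{1,y_v\}\ge\ell_{v,e}$.

Arcs point to smaller labels, so the arc set is a rooted forest. Choose a parity at random and keep the arcs whose head has depth of that parity. They form disjoint stars with at most $\lambda$ vehicles each. Taking means gives $(f/2,\ell')\in P_2$ with $\ell'\ge\ell/2$. Halving $f$ preserves (SP.2) and membership in $P_1$. Both inequalities follow.

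(b) In a consistent or graded instance, two vehicles that meet on one common edge meet on all of them. Let $c_{uv}$ be the total cost of these edges if $u$ and $v$ can meet, and 0 otherwise. By (1) and preprocessing, $z_0\le\sigma\sum_{u>v}c_{uv}$. The pairs of vehicles can be partitioned into $n$ matchings, and the pairs of one matching can be scheduled independently. Hence $z^*\ge z_0/n$.

For the example, take a path with unit edges $e_2,\dots,e_n$, and let $0<\epsilon<1/2$. Vehicle 1 uses every edge and has $I_1=[0,1]$. Vehicle $v\ge2$ uses only $e_v$ and has $I_v=\{\epsilon v/n\}$. Then $z^*=\sigma$ and $M_{v,1,e_v}\ge1-\epsilon$. Give vehicle 1 the relative time 0, and set $f_{v,1,e_v}=\ell_{1,e_v}=1-\epsilon/(1-\epsilon)$. This point satisfies (SP.2), and $(f,\ell)\in P_2$. Its value tends to $(n-1)\sigma$ as $\epsilon\to0$. ∎

## B Supplement of Section 3.2: Upper Bounds

### B.1 Two General Lemmas

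Under a schedule $t$, a *group* on $e$ is a maximal set of vehicles that enter $e$ simultaneously. Define
$$r_e(t)=\sum_{\text{groups }G\text{ on }e}(|G|-1),\qquad \rho^*=\max_t\sum_eC_e\,r_e(t).$$

**Lemma 1.** $\sigma\rho^*/2\le z^*\le\sigma\rho^*$.

*Proof.* In an integral solution, each vehicle follows at most one vehicle on $e$, and the lowest-labeled member of each group follows none. Thus $\sum_{u>v}f_{u,v,e}\le r_e(t)$, and (1) gives the upper bound. Conversely, a group $G$ contains $\lfloor|G|/2\rfloor\ge(|G|-1)/2$ disjoint pairs, and each pair saves $\sigma C_e$. ∎

A *clique on $e$* is a subset of $\mathcal V_e$ whose windows $W_{v,e}$ have a common point. A *marking* is a set $A$ of pairs $(v,e)$ with $v\in\mathcal V_e$. Its cost is $C(A)=\sum_{(v,e)\in A}C_e$.

**Lemma 2.** Suppose that $C(A)\le\alpha\rho^*$ and that every clique on every edge $e$ has at most $K$ members that are unmarked on $e$. Then $z_1\le2(\alpha+K)z^*$.

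*Proof.* Take a point attaining $z_1$, and split the sum in (1) according to whether the follower $u$ is marked on $e$. By (SP.3), the marked followers contribute at most $C(A)$.

Every group $G$ is a clique, so it contains at most $K(|G|-1)$ ordered pairs of distinct vehicles whose first member is unmarked. By Observation 1, the unmarked followers therefore contribute at most $K\,\mathbb E\sum_eC_er_e\le K\rho^*$. Hence $z_1\le\sigma(\alpha+K)\rho^*$, and Lemma 1 applies. ∎

*Proof of the upper bound in Theorem 1(a).* Take $A=\emptyset$ and $K=n$ in Lemma 2. This gives $z_1\le2nz^*$. ∎

### B.2 Consistent Instances

In a consistent instance, two vehicles that use the same directed edge traverse their whole common path in the same direction, with a constant time difference. Order the vehicles by the length of $W_v$, breaking ties by label. We use the words *narrower* and *wider* for this total order.

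Call $w$ an *escort* of $v$ if $w$ is narrower than $v$ and $\{v,w\}$ is a clique on some common edge $e$. In that case $W_{v,e}$ contains an endpoint of $W_{w,e}$. So there is an endpoint of $W_w$ such that, if $w$ departs at that time, then $v$ can *join* $w$, that is, meet it on all their common edges.

Given a list of escorts for each vehicle, we mark $v$ on $e\in\mathcal R_v$ when some escort on its list uses $e$.

**Lemma 3.** If every list has at most $D$ entries, then $C(A)\le4D\rho^*$.

*Proof.* By treating the positions in the lists separately, we may assume $D=1$. Escorts are narrower, so the links from vehicles to their listed escorts form a forest. Color it properly with two colors, and choose one color at random. Each vehicle of the chosen color departs at a random endpoint of its window. Every other vehicle joins its listed escort if it can.

A vehicle with a listed escort joins it with probability at least $1/4$. On any edge $e$, the number of marked vehicles that have joined their escorts is at most $r_e$, because the group of each contains a vehicle of the chosen color. Taking expectations gives $C(A)/4\le\rho^*$. ∎

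**Definition 2.** Let $U\subseteq\mathcal V$ and $k\ge2$. A *$k$-system on $U$* is a family of *stations*. A station $x$ consists of an edge $e(x)$ and a clique $S(x)\subseteq U$ on $e(x)$ with $|S(x)|\ge k$. The stations of $v$ are those with $v\in S(x)$, and $s_v$ denotes their number. We require:

(S) The stations of a vehicle $v$ lie on distinct edges, and no escort of $v$ uses two of these edges.

Two vehicles share at most one station, since the narrower of two members of a station is an escort of the wider.

**Lemma 4.** Given an inclusion-maximal $k$-system on $U$, each $v\in U$ can be assigned a list of at most $2s_v$ escorts so that every clique contained in $U$ has fewer than $k+1$ unmarked members.

*Proof.* For each station $x$ of $v$, consider the escorts of $v$ that use $e(x)$, if there are any. List one whose common path with $v$ starts earliest and one whose common path ends latest. Then $v$ is marked on $e$ whenever some escort of $v$ uses both $e$ and a station edge of $v$.

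Suppose that a clique on $e$ contained in $U$ has at least $k+1$ unmarked members. Remove the narrowest of them. It is an escort of each remaining member $v$, and it uses $e$. Since $v$ is unmarked, $e$ is not a station edge of $v$, and no escort of $v$ uses both $e$ and a station edge of $v$. The remaining unmarked members can therefore be added as a new station, contradicting maximality. ∎

*Proof of the upper bound in Theorem 1(b).* Take a maximal $k$-system on $\mathcal V$ with $k=\sqrt n+1$. Since two vehicles share at most one station, $s_v\le(n-1)/(k-1)\le\sqrt n$. Lemmas 2–4 with $D=2\sqrt n$ and $K=\sqrt n+2$ give $z_1\le(18\sqrt n+4)z^*$. ∎

### B.3 Consistent Planar Instances

Vehicles that cannot meet may run along the same road past many stations. The next lemma controls this overlap.

**Lemma 5.** Consider a $k$-system on $U$ with $|U|=N$ and $k\ge5$, and let $u\in U$. There are at most $5N$ pairs $(v,x)$ such that $v\in S(x)$ and $e(x)$ lies on $\mathcal R_u$ in either direction.

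*Proof.* Let $Q$ be the number of these pairs. In at most $Q/k$ of them, $v$ is the narrowest member of $S(x)$. In at most $2N$ of them, $x$ is the first or last of the stations of $v$ that lie on $\mathcal R_u$. We show that at most $2N$ pairs remain. Then $Q\le Q/5+4N$, which proves the lemma.

For a vehicle $v$, let $J_v$ be the set of undirected edges common to $\mathcal R_v$ and $\mathcal R_u$. These edges are consecutive on $\mathcal R_u$.

For a remaining pair $(v,x)$, let $w$ be the widest escort of $v$ in $U$ that uses $e(x)$. It exists because $v$ is not the narrowest member of $S(x)$. Vehicle $v$ has a station on $\mathcal R_u$ on each side of $x$. By (S), and because $v$ and $w$ traverse their common path in the same direction, $J_w$ contains neither of these two station edges. Hence $J_w\subseteq J_v$, and $v$ traverses $J_w$ in the same direction as $w$. Charge $(v,x)$ to $(w,a)$, where $a$ is an endpoint of $W_w$ at which $v$ can join $w$.

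Suppose that distinct pairs $(v,x)$ and $(v',x')$ are charged to the same $(w,a)$. By (S), $v\ne v'$; say $v$ is narrower. Since $e(x')$ lies in $J_w$, both $v$ and $v'$ use it, and both can enter it at time $a+d_{w,e(x')}$. Thus $v$ is an escort of $v'$ in $U$ that uses $e(x')$ and is wider than $w$. This contradicts the choice of $w$ for $(v',x')$. So each of the at most $2N$ pairs $(w,a)$ is charged at most once. ∎

We use the crossing lemma in the following form (Pach and Tóth 2000): *every drawing of a simple graph with $p$ vertices and $h\ge4p$ edges has at least $h^3/(64p^2)$ pairs of edges that cross.*

**Lemma 6.** In a consistent planar instance, every $k$-system on $N$ vehicles with $k\ge8$ satisfies
$$s:=\sum_vs_v\le\max\{2N,\ 3072\,N^2/k^2\}.$$

*Proof.* Assume $s>2N$. Let $H$ be the graph on the stations that joins consecutive stations of each vehicle. It is simple because two vehicles share at most one station. It has $p\le s/k$ vertices and $h\ge s-N\ge s/2\ge4p$ edges.

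Embed the undirected union of the routes in the plane with polygonal edges. Place the stations at distinct interior points of their edges, and draw each edge of $H$ along the route of its vehicle. We count the pairs of edges of $H$ that have a common point. Let $s_{vu}$ be the number of stations of $v$ that lie on $\mathcal R_u$ in either direction.

For $u\ne v$, the two routes intersect in at most one arc or point. The stations of $u$ cut this arc at $s_{uv}$ interior points, those of $v$ cut it at $s_{vu}$ interior points, and at most one cut point is common. Hence at most $s_{uv}+s_{vu}+1$ pairs of pieces overlap, and at most two further pairs touch at a common cut point, in which case there is one overlapping pair fewer. So $u$ and $v$ contribute at most $s_{uv}+s_{vu}+2$ pairs. A single vehicle $v$ contributes at most $s_{vv}$ pairs. By Lemma 5, the total is at most
$$\sum_u\sum_vs_{vu}+N^2\le6N^2.$$

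A sufficiently small perturbation removes overlaps and passages through vertices while keeping disjoint edges disjoint. The crossing lemma then gives $6N^2\ge h^3/(64p^2)\ge sk^2/512$. ∎

*Proof of the upper bound in Theorem 1(c).* Let $U_0=\mathcal V$. While $N_i=|U_i|$ is positive, take a maximal $k_i$-system on $U_i$ with $k_i=32N_i^{1/3}$. By Lemma 6, $\sum_vs_v\le3N_i^{4/3}$. Let $U_{i+1}$ consist of the vehicles with more than $6N_i^{1/3}$ stations, so that $N_{i+1}\le N_i/2$. The vehicles in $U_i\setminus U_{i+1}$ receive their lists from Lemma 4.

Every list has at most $D=12n^{1/3}$ entries. Applying Lemma 4 to the part of a clique in each set $U_i\setminus U_{i+1}$, we bound its number of unmarked members by
$$\sum_i(k_i+1)\le33\,n^{1/3}\sum_{i\ge0}2^{-i/3}\le160\,n^{1/3}.$$
Lemmas 2 and 3 give $z_1\le416\,n^{1/3}z^*$. ∎

### B.4 Graded Instances and Trees

*Proof of the upper bound in Theorem 1(d).* An increasing bijection of the relative time axis changes neither the cliques nor $\rho^*$. In constructing a marking, we may therefore assume that all endpoints of the windows $I_v$ lie in $\{1,\dots,2n\}$.

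Fix an integer $B\ge2$. Give $v$ *level* $i$ if $B^i\le|I_v\cap\mathbb Z|<B^{i+1}$. There are at most $L=1+\log_B(2n)$ levels. The *grid points* of a level-$i$ vehicle are the multiples of $B^i$ in its window. There is at least one, and they are distinct modulo $B^{i+1}$. Mark $v$ on $e$ if another vehicle of the same level in $\mathcal V_e$ shares a grid point with $v$.

Consider a clique with common relative time $\tau$. The window of each level-$i$ member contains $B^i\lfloor\tau/B^i\rfloor$ or $B^i\lceil\tau/B^i\rceil$. So at most two members of each level are unmarked, and we may take $K=2L$.

Next choose $j\in\{0,\dots,B-1\}$ uniformly. Each level-$i$ vehicle takes its grid point congruent to $jB^i$ modulo $B^{i+1}$, if it has one. A vehicle marked on $e$ then lies in a group of size at least two with probability at least $1/B$. Such groups contain at most $2r_e$ vehicles in total, so $C(A)\le2B\rho^*$.

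Lemma 2 gives $z_1\le4(B+L)z^*$. Taking $B=\lceil\sqrt{\log_2n}\,\rceil$ completes the proof. ∎

*Proof of the upper bound in Theorem 1(e).* Tree instances are graded, so it remains to prove $z_1\le24(\lambda-1)z^*$. Root each tree. Every edge points up or down, and every route ascends to a top node and then descends. Write $v\prec u$ if the top node of $v$ has smaller depth than that of $u$, breaking ties by label.

Take a point attaining $z_1$, and let $X$ be the random schedule of Observation 1, expressed in relative time. For $u\in\mathcal V_e$, put
$$y_{u,e}=\sum_{v\in\mathcal V_e:\ v\prec u}\Pr[X_v\in I_u].$$
The $f$ variables on $e$ that link $u$ with vehicles $v\prec u$ sum to at most $y_{u,e}$. By (SP.3)–(SP.4), they also sum to at most $\lambda-1$. Hence
$$z_1\le\sigma(\lambda-1)\sum_eC_e\sum_{u\in\mathcal V_e}\min\{1,y_{u,e}\}.\tag{2}$$

We bound the part of this sum over upward edges. Make each vehicle an *anchor* independently with probability $1/2$. Each anchor $v$ draws its time independently from the distribution of $X_v$. Each other vehicle $u$ considers the anchors $v\prec u$ whose time lies in $I_u$. If there are any, it copies the time of one that shares the most upward edges with it.

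For $v\prec u$, the shared upward edges form a final segment of the ascent of $u$, so these sets are nested. Therefore a non-anchor $u$ meets an anchor on an upward edge $e$ whenever one of the anchors it considers uses $e$. The probability that $u$ is a non-anchor and meets an anchor on $e$ is thus at least
$$\tfrac12\big(1-\exp(-y_{u,e}/2)\big)\ge\tfrac16\min\{1,y_{u,e}\}.$$
The number of such vehicles $u$ is at most $r_e$. So the upward edges contribute at most $6\rho^*$ to the sum in (2). The same argument applies to downward edges, with initial segments of the descent. Lemma 1 completes the proof. ∎

## C Supplement of Sections 3.2 and 3.3: Lower Bounds

### C.1 A Common Structure

**Definition 3.** For $q\ge2$, a *$(q,m)$-design* is an instance with $n$ vehicles and disjoint sets $E_1,\dots,E_q$ of unit-cost edges, called *hubs*, that satisfies the following conditions.

- (D1) Each $E_j$ has at most $m$ hubs, and each vehicle uses exactly one of them. Each hub is used by at most $q$ vehicles, and no other edge is shared.
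- (D2) For each $j$ there is a schedule $t^j$ in which, on every $e\in E_j$, all vehicles of $\mathcal V_e$ meet.
- (D3) $\rho^*\le n$.

**Lemma 7.** A $(q,m)$-design satisfies $z_{12}\ge\frac12\left(\frac nm-1\right)z^*$. Moreover, every tree of Section 3.3 with at most $2^{n/4}$ leaves has a leaf whose relaxation has value at least $\frac14\left(\frac n{2m}-1\right)z^*$.

*Proof.* A *state* consists of a set $U\subseteq\mathcal V$ and a set $\mathcal M$ of triples $(u,v,e)$ with $u>v$ in $\mathcal V_e$. The pairs $\{u,v\}$ must be disjoint from one another and from $U$. The point of a state is defined by
$$f_{u,v,e}=\begin{cases}1/q&\text{if }u,v\in U,\\1&\text{if }(u,v,e)\in\mathcal M,\\0&\text{otherwise,}\end{cases}\qquad\ell_{v,e}=\sum_{u>v}f_{u,v,e}.$$

*Membership in $P_1$.* Let the vehicles of $U$ follow $t^j$ for a common uniformly random $j$. Let each pair of $\mathcal M$ whose hub lies in $E_i$ follow $t^i$. By Observation 1, $(t,f)\in P_1$ for the mean schedule $t$.

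*Membership in $P_2$.* On a hub $e$, the complete graph on $U\cap\mathcal V_e$ has at most $q$ vertices, so its edges can be partitioned into $q$ matchings. Each matching, together with the pairs of $\mathcal M$ on $e$, is a feasible set of two-vehicle platoons. The point is the average of these $q$ solutions.

*Value.* By (D1) and the Cauchy–Schwarz inequality,
$$F\ge\frac\sigma q\sum_{j=1}^q\sum_{e\in E_j}\binom{|U\cap\mathcal V_e|}2\ge\frac{\sigma|U|}2\Big(\frac{|U|}m-1\Big).\tag{3}$$
By (D3) and Lemma 1, $z^*\le\sigma n$. The state $(\mathcal V,\emptyset)$ now proves the first claim.

For the second claim, walk down the tree starting with this state. If the branching variable is integral at the current point, go to the child that agrees with it.

Otherwise the variable is $f_{u,v,e}$ or $\ell_{v,e}$ for some $u>v$ in $U\cap\mathcal V_e$. Remove $u$ and $v$ from $U$. The variable becomes 1 if we add $(u,v,e)$ to $\mathcal M$, and 0 if we do not. Choose the option that leads to a child with at most half of the leaves.

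This update changes no integral coordinate of $(f,\ell)$. Indeed, it changes only entries of $f$ that were equal to $1/q$ and entries $\ell_{w,e'}$ that contain such a term, and the latter lay in $[1/q,(q-1)/q]$. Thus the current point always satisfies all fixings, and hence all permitted cuts.

There are at most $n/4$ updates, so $|U|\ge n/2$ at the leaf. If $n\ge2m$, then (3) proves the claim. Otherwise the claimed bound is negative. ∎

### C.2 Four Designs

**Lemma 8.** Suppose that routes satisfy (D1) and that, on each route, every hub is immediately preceded by an edge used by no other vehicle. After an arbitrarily small change in the travel times of these edges, there are windows for which (D2) and (D3) hold.

*Proof.* The travel times of these private edges determine the numbers $d_{v,e}$, for hubs $e\in\mathcal R_v$, through an invertible triangular affine map. By avoiding finitely many hyperplanes, we can ensure that no nontrivial combination of these numbers with coefficients in $\{-1,0,1\}$ is zero.

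Let $L_v$ be the total travel time of $v$, let $\Delta=\max_vL_v$, and set $W_v=[\Delta-L_v,\Delta]$. Then (D2) holds with $t^j_v=\Delta-d_{v,e}$, where $e$ is the hub of $v$ in $E_j$.

For (D3), fix a schedule and form the bipartite incidence graph between the vehicles and the groups on hubs. Suppose it has a cycle $v_1,G_1,\dots,v_c,G_c,v_{c+1}=v_1$, where $G_i$ is a group on $e_i$. Summing the meeting equations gives
$$\sum_{i=1}^c(d_{v_i,e_i}-d_{v_{i+1},e_i})=0.$$
The $2c$ vehicle–hub pairs in this sum are distinct, because a vehicle belongs to only one group on each hub. This is a contradiction. So the incidence graph is a forest, and counting its edges gives $\sum_G(|G|-1)\le n-1$. ∎

*Proof of the lower bounds in Theorem 1(a)–(d) and of Theorem 2.* We construct one family of designs for each class.

(a) Take $q$ node-disjoint hubs and $n=q$ vehicles. Every vehicle visits all hubs in order, reaching each along its own private path. Lemma 8 gives a design with $n/m=n$.

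(b) Let $q$ be prime. Take node-disjoint hubs $(j,y)\in\mathbb F_q^2$, with $E_j$ determined by the first coordinate, and vehicles $(a,b)\in\mathbb F_q^2$. Vehicle $(a,b)$ visits the hubs $(j,aj+b)$ for $j=1,\dots,q$, reaching each along a private path. Two vehicles share at most one hub, so the routes are consistent. Lemma 8 gives a design with $n=q^2$ and $n/m=q$.

(c) For $a\in\{1,\dots,q\}$ and $b\in\{1,\dots,q^2\}$, one vehicle travels from left to right along the segment
$$y=ax+b,\qquad0\le x\le q+1.$$
Place nodes at all crossings and at all points of the segments with integer abscissa. The pieces between nodes are two-way roads whose fuel cost and travel time equal their Euclidean length.

Now replace each node with $x=j\in\{1,\dots,q\}$ by a hub of length 1 in $E_j$. Attach the roads on its left to one end of the hub and those on its right to the other. The network remains planar. Two segments have at most one common point, so the routes are consistent. A hub carries at most one vehicle of each slope, and $|E_j|\le2q^2$.

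Every path between the ends of a route uses at least $q$ hubs. Its remaining length is at least the Euclidean distance between the ends, with equality only along the straight segment. Each route is therefore a unique shortest path. This remains true after the small change of Lemma 8, which we apply to the lengths in both directions. We obtain a design with $n=q^3$ and $n/m=q/2$.

(d) For each string $x\in\{0,\dots,q-1\}^q$, create a hub $(x^-,x^+)$. Add an edge $(x^+,y^-)$ whenever $y$ is obtained by increasing one digit of $x$ by 1. All edges have unit cost and time. The potentials $\pi_{x^-}=2\sum_ix_i$ and $\pi_{x^+}=\pi_{x^-}+1$ show that the network is graded.

Take one vehicle for each axis-parallel line of $q$ strings. Then $n=q^q$, and each hub carries one vehicle of each direction $i\in\{1,\dots,q\}$. Identify strings with the integers that they represent in base $q$, with $x_1$ the most significant digit. Let $I(x_1\dots x_i)$ be the smallest interval containing all strings with prefix $x_1\dots x_i$. The vehicle of direction $i$ through $x$ has the relative window $I(x_1\dots x_{i-1})$.

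Let $E_j$ consist of the $m=q^{q-1}$ hubs whose digit sum is congruent to $j$ modulo $q$. Then (D1) holds. For (D2), give each vehicle the relative time $x$, where $x$ is its hub in $E_j$.

For (D3), count the members of each group other than the one with the largest direction. If a vehicle of direction $i$ is counted on hub $x$, its relative time lies in $I(x_1\dots x_i)$. These intervals are disjoint for the $q$ hubs on its route, so it is counted at most once. We obtain a design with $n/m=q=\Theta(\log n/\log\log n)$.

In each case Lemma 7 gives the lower bound of Theorem 1 and, together with the upper bounds of Section B, Theorem 2. For other values of $n$ in Theorem 1, take the largest admissible $q$, using Bertrand's postulate in case (b). Bounded values of $n$ are covered by $\Gamma(n)\ge1$. ∎

*Proof of Proposition 2.* The first route-design problem requires each route to fit between the vehicle's earliest departure and latest arrival. It charges $C_e$ for an edge used by one vehicle and $\big(1-\sigma^l+(h-1)(1-\sigma^f)\big)C_e$ for an edge used by $h\ge2$ vehicles.

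Add two copies of every vehicle. Allow each copy exactly the travel time of its shortest path, and space the departures so that no copy can meet another vehicle. Then $z^*$ and $z_{12}$ are unchanged, and the copies are forced onto the original routes.

With the copies in place, adding $h$ vehicles to any edge costs at least $h(1-\sigma^f)C_e$, with equality on the edges of the original routes. These routes are unique shortest paths, so they form the unique optimal assignment. ∎

### C.3 A Single Highway

*Proof of the lower bound in Theorem 1(e).* Let $2\le q\le\lambda-1$ and $N=q^{q-1}$. Take a directed path with unit edges $0,\dots,N-1$. A *block* is a set of edges of the form $\{hq^i,\dots,(h+1)q^i-1\}$ with $0\le i\le q-1$. Every edge lies in $q$ nested blocks, and there are fewer than $2N$ blocks. We use at most $3N^2$ vehicles of two kinds.

- For each block $J$ and each $g\in\{0,\dots,N-1\}$, a *local* vehicle $(g,J)$ has route $J$ and relative window $[gN+\min J,\ gN+\max J]$.
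- For each edge, $N$ *free* vehicles use only that edge and have relative window $[0,N^2]$. The free vehicles receive the lowest labels.

On every edge $x$, set $f_{u,v,x}=1/N$ for each local $u$ and free $v$, and set $\ell_{v,x}=1$ for each free $v$. All other entries are zero.

To verify membership in $P_1$, choose $j\in\{0,\dots,N-1\}$ uniformly. For each edge $x$, put $g=(x+j)\bmod N$. Give the relative time $gN+x$ to the free vehicles of $x$ and to the vehicles $(g,J)$ with $x\in J$. The map $x\mapsto g$ is a bijection, so no vehicle is assigned twice. Unassigned vehicles take any feasible time. Each local vehicle then meets each free vehicle on its route with probability at least $1/N$, and Observation 1 applies.

For membership in $P_2$, let the $h$th free vehicle of an edge lead the $q$ local vehicles on that edge with $g\equiv h+j\pmod N$. These platoons have $q+1\le\lambda$ members, and their average over $j$ is our point. Hence
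$$z_{12}\ge\sigma^fqN^2\ge\sigma qN^2/2.$$

Now fix any schedule. The local vehicles in a group on edge $x$ have the same $g$ and distinct nested blocks. We bound $r_x$ by counting all free vehicles, and all local vehicles except the one with the smallest block in each group. The free vehicles contribute $N^2$ in total.

If $(g,J)$ is counted on $x$, its time lies in the window of $(g,J')$, where $J'\subset J$ is the block of size $|J|/q$ that contains $x$. These $q$ windows are disjoint, so $(g,J)$ is counted on at most $|J|/q$ edges. Since $\sum_J|J|=qN$, the local vehicles contribute at most $N^2$ in total. Thus $\rho^*\le2N^2$, and Lemma 1 gives $z_{12}/z^*\ge q/4$.

Finally, take the largest $q\le\lambda-1$ with $3q^{2q-2}\le n$. If no $q\ge2$ qualifies, the bound $\Gamma(n)\ge1$ suffices. ∎
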